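\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{exmp}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ZH}{\mathrm{ZH}_{mn}}
\newcommand{\Mb}{\mathcal M}

\title{$Q$ statistics in data depth: sharp remainder rates\\ and the limits of the fundamental theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null theory of the Liu--Singh $Q$ statistic is commonly based on four assumptions of Zuo and He (2006). Gao, Chen, Shi and Yang (2024) state that, with a second moment condition, these give a remainder of order $m^{-3/4}$ in the linear expansion, and they add assumptions to reach $m^{-1}$. We determine what the four assumptions give for balanced samples and affine invariant depths with convex regions. Apart from the contribution of ties, the worst-case remainder has exact order $m^{-3/4}$ in dimension one, $m^{-5/8}$ in dimension two (for bounded densities with polynomial decay), and $m^{-1/2}$ in every higher dimension. We construct depths without ties that attain these orders at the normal distribution. The null limit theorem of Zuo and He, whose proof is known to have a gap, is thus true for convex depths on the line and for all planar densities, and false from dimension three on. From dimension four on, the maximum and minimum tests can reject a true null hypothesis with probability tending to one. For bounded densities, we also give a necessary and sufficient geometric condition on a population depth for the limit theorem to hold for all of its convex sample versions that satisfy the assumptions.
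\end{abstract}

\section{Introduction}

Rank tests compare two samples without a parametric model, and data depth is one way of carrying them over to $R^d$. A depth function $D(x;F)\in[0,1]$ measures how central a point $x$ is in a distribution $F$. Let $X_1,\ldots,X_m\sim F$ and $Y_1,\ldots,Y_n\sim G$ be independent samples with empirical distributions $F_m$ and $G_n$. Liu and Singh \cite{LS} test $H_0:F=G$ with
$$Q(F_m,G_n)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n I\big[D(X_i;F_m)\le D(Y_j;F_m)\big].$$
They proved in special cases, including the Mahalanobis depth with finite fourth moments, and conjectured in general, that under $H_0$
\begin{equation}\label{clt}
s_{mn}^{-1}\Big[Q(F_m,G_n)-\frac12\Big]\stackrel d\longrightarrow N(0,1),\qquad s_{mn}^2=\frac1{12}\Big(\frac1m+\frac1n\Big).
\end{equation}

Zuo and He \cite[Theorem 1]{ZH} stated \eqref{clt} under four assumptions, A1--A4 below. Gnettner et al.\ \cite[Remark 2.4]{GKN} found a gap in the proof and gave a counterexample with $F\ne G$. For $F=G$ they restored the limit, with a remainder $O_p(m^{-3/4})$ in the Lipschitz case, by adding a deterministic $O(m^{-1})$ leave-one-out bound and an anti-concentration bound for the sample depth. Gao et al.\ \cite[Theorem 1]{GCSY} then stated the rate $m^{-3/4}$, up to ties, without these additions. They asked which conditions give the rate $m^{-1}$ for general depths, and proposed two further assumptions, A5 and A6. Variants of the statistic rest on one or another of these sets of assumptions \cite{SZF,CLS,DEEP,SFCS}. To our knowledge, it has not been decided whether A1--A4 suffice under the null hypothesis.

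We consider three questions, for balanced samples and affine invariant depths with convex regions.
\begin{itemize}
\item What is the best remainder rate that A1--A4 guarantee?
\item Do A1--A4 imply the limit \eqref{clt}?
\item For which population depths is no further assumption on the sample depth needed?
\end{itemize}
Up to ties, the answer to the first question is $m^{-\kappa_d}$, where
$$\kappa_1=3/4,\qquad \kappa_2=5/8,\qquad \kappa_d=1/2\quad(d\ge3).$$
The planar upper bound assumes a bounded density with polynomial decay, and all lower bounds hold at the normal distribution. So the rate stated in \cite[Theorem 1]{GCSY} is correct and cannot be improved for $d=1$, and is incorrect for $d\ge2$. The answer to the second question is yes for $d=1$, yes for $d=2$ if $F$ has a density, and no for $d\ge3$. For bounded densities, the third is answered by a condition on the Macbeath regions of the population depth regions.

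Several ideas come from the study of convex sets. They satisfy a uniform central limit theorem for the uniform distribution on a square \cite{Bol}, but not on a cube \cite{Dud}. Keeping or removing small caps according to the data is the classical way to prove such lower bounds \cite{Sch,Dud}. Empirical processes near the boundary of a fixed convex body are studied in \cite{EK}, and coverings by Macbeath regions are due to \cite{Mac,ELR,BL}. Our problem involves a whole nested family of regions, which must form an affine invariant depth, stay within $O_p(m^{-1/2})$ of the population depth, and bias the ranks that they themselves define.

Section 2 gives the assumptions, the results, examples and the consequences for two variants. Section 3 constructs the depths used in the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

\section{Asymptotic expansion of the $Q$ statistic}

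Throughout, $F=G$ and $m/n$ tends to a positive constant. We write $Pg=\int g\,dP$, $D(x)=D(x;F)$, $D_m(x)=D(x;F_m)$, and
\begin{align*}
\Pi(x)&=F\{y:D(y)\ge D(x)\},&\Delta_m&=\sup_x|D_m(x)-D(x)|,\\
\Pi_m(x)&=F\{y:D_m(y)\ge D_m(x)\},&\tau_m&=(F\otimes F)\{(x,y):D_m(x)=D_m(y)\}.
\end{align*}
The letter $c$ denotes positive constants that may change from line to line. Depths are jointly Borel measurable in the point and the sample, and expectations of suprema are outer expectations.

\subsection{Decomposition of the remainder}

If $D(X)$ has a continuous distribution, then $\Pi(X)$ is uniform on $[0,1]$, and the decomposition of Zuo and He is
\begin{equation}\label{dec}
Q(F_m,G_n)-\frac12=(F_m-G_n)\Pi+\ZH .
\end{equation}
The first term, divided by $s_{mn}$, is asymptotically standard normal. Lemma \ref{red} shows that, under A1 and A3 below,
\begin{equation}\label{key}
\ZH=B_m+\frac{\tau_m}2+O_p(m^{-1}),\qquad B_m=(F_m-F)(\Pi_m-\Pi).
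\end{equation}
The term $B_m$ arises because the $X_i$ are ranked by a depth computed from the same $X_i$. It is the term claimed to be $o_p(m^{-1/2})$ in \cite[Lemma 1(ii)]{ZH} and $O_p(m^{-1})$ in \cite[Lemma 4]{GCSY}. The latter proof treats the summands of $B_m$ as centered and uncorrelated, although $\Pi_m$ depends on every $X_i$.

\subsection{Convex depths and bracketing}

We call $D$ a \emph{convex depth} (compare \cite{Dyc}) if it is defined for all Borel probability measures $P$ on $R^d$, is affine invariant, and has compact convex, possibly empty, regions
$$K_t(P)=\{x:D(x;P)\ge t\},\qquad t>0.$$
We put $K_t=K_t(F)$. Such a depth has the four properties of \cite{ZS}, with symmetry understood as central symmetry. The Halfspace depth is an example. So is the Mahalanobis depth, if we extend it by the Halfspace depth to measures without a finite nonsingular covariance.

A bracket $[A,A']$ consists of all sets between $A$ and $A'$. We use the following results \cite[Corollary 2.7.9 and Lemma 3.4.2]{VW}.

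\begin{lemma}\label{vw}
(i) For $0<\epsilon<1$, the compact convex subsets of $[0,1]^d$ are covered by finitely many brackets with $\vol(A'\setminus A)\le\epsilon$. For $d=2$, at most $\exp(c\epsilon^{-1/2})$ are needed.

(ii) Let $\mathcal C$ be a class of sets with $F(A)<\sigma^2$ for all $A\in\mathcal C$, covered for each $\epsilon$ by $N(\epsilon)$ brackets with $F(A'\setminus A)\le\epsilon^2$. With $J=\int_0^\sigma\sqrt{1+\log N(\epsilon)}\,d\epsilon$,
$$E\sup_{A\in\mathcal C}|(F_m-F)(A)|\le cm^{-1/2}J\Big(1+\frac J{\sigma^2\sqrt m}\Big).$$
\end{lemma}

\subsection{Assumptions}

Under the null hypothesis, the assumptions of \cite{ZH}, in the form used in \cite{GCSY}, are as follows.
\begin{itemize}
\item[A1.] $F\{t_1\le D\le t_2\}\le C(t_2-t_1)$ for a constant $C$ and all $t_1\le t_2$.
\item[A2.] $\Delta_m\to0$ almost surely.
\item[A3.] $E\Delta_m^\alpha=O(m^{-\alpha/2})$ for some $\alpha>0$.
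\item[A4.] $E\tau_m=o(m^{-1/2})$.
\end{itemize}
Zuo and He take $\alpha=1$ and Gao et al.\ take $\alpha=2$. To state our new condition, let
$$V_\delta(x)=\vol\big\{z:\ \min\{D(x+z),D(x-z)\}\ge D(x)-\delta\big\}.$$
This is the volume of the largest subset of $K_{D(x)-\delta}$ that is symmetric about $x$, known as its Macbeath region. Keeping the labels A5 and A6 for the assumptions of \cite{GCSY}, we introduce
\begin{itemize}
\item[A7.] $V_\delta(X)/\delta^2\to\infty$ in probability as $\delta\downarrow0$, where $X\sim F$.
\end{itemize}

\noindent\textbf{Remark 1.} Like A1, condition A7 concerns only the population depth. At $\delta=m^{-1/2}$ it reads $mV_\delta(X)\to\infty$: the Macbeath regions must be much larger than the volume per observation. By contrast, A6 of \cite{GCSY} concerns the joint law of the sample comparisons, and together with A1 it forces $EQ(F_m,G_n)=1/2$ exactly. We use neither A5 nor A6.

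\subsection{Asymptotic expansions}

\begin{theorem}\label{up}
Let $D$ be a convex depth that satisfies A1 and A3 at $F=G$.
\begin{itemize}
\item[(i)] If $d=1$, then $\ZH=\tau_m/2+O_p(m^{-3/4})$.
\item[(ii)] If $d=2$ and $F$ has a density $f$, then $\ZH=\tau_m/2+o_p(m^{-1/2})$. If also $f(x)\le c(1+|x|)^{-2-\gamma}$ for some $\gamma>0$, then $\ZH=\tau_m/2+O_p(m^{-5/8})$.
\item[(iii)] For every $d$, $\ZH=\tau_m/2+O_p(m^{-1/2})$.
\end{itemize}
\end{theorem}

The three rates are attained. In fact, the remainder can be prescribed.

\begin{theorem}\label{low}
Let $d\ge1$ and let $(b_m)$ be a real sequence with $b_m=O(m^{-\kappa_d})$. If $d=3$, suppose also that $\limsup m^{1/2}|b_m|<c_3$, where $c_3>0$ is an absolute constant. There is a convex depth $D$ on $R^d$ such that, at every nondegenerate normal distribution $F=G=N(\mu,\Sigma)$:
\begin{itemize}
\item[(i)] $D(x;F)=1/(1+|\Sigma^{-1/2}(x-\mu)|)$;
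\item[(ii)] A1--A4 hold, with every $\alpha>0$ in A3, and $\tau_m=0$ almost surely for large $m$;
\item[(iii)] $\ZH=b_m+O_p(m^{-1}\sqrt{\log m})$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor1}
For convex depths and $F=G$, A1--A4 imply \eqref{clt} if $d=1$, or if $d=2$ and $F$ has a density. For every $d\ge3$ they do not, even if $F$ is normal.
\end{corollary}

\noindent\textbf{Remark 2.} Theorem \ref{low} disproves \cite[Theorem 1]{GCSY} for $d\ge2$. For $d\ge3$ it disproves \cite[Corollary 1]{GCSY} and the null case of \cite[Theorem 1]{ZH}. It does not contradict \cite[Theorem 2]{GCSY}, but it shows that A5 and A6 cannot both be omitted there in any dimension. The exponents have a simple origin. A cap of height $h\asymp m^{-1/2}$ has probability $q\asymp h^{(d+1)/2}$, and its count has relative fluctuation of order $(1+mq)^{-1/2}$. Moving the contour by $h$ in response to these counts changes $Q$ by order $h(1+mq)^{-1/2}\asymp m^{-\kappa_d}$.

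\medskip
The next result applies in every dimension and to general contours.

\begin{theorem}\label{iff}
Let $F=G$ have a density, and let $D$ be a convex depth that satisfies A1--A4.
\begin{itemize}
\item[(i)] If A7 holds, then $\ZH=o_p(m^{-1/2})$ and \eqref{clt} holds.
\item[(ii)] Suppose that the density is bounded, A3 holds with $\alpha=2$, and A7 fails. Then there is a convex depth $\widetilde D$ with $\widetilde D(\cdot;F)=D(\cdot;F)$, satisfying A1--A4 with $\alpha=2$, such that \eqref{clt} fails for at least one of $D$ and $\widetilde D$.
\end{itemize}
\end{theorem}

Thus, for a bounded density and $\alpha=2$, A7 is necessary and sufficient for \eqref{clt} to hold for all convex depths that satisfy A1--A4 and agree with $D$ at $F$.

\subsection{Verifications of assumptions}

\begin{exmp}[Curved contours]\normalfont
Let $D$ be a convex depth and $d\ge3$. Suppose that, on an open set of positive probability, $D(\cdot;F)$ is $C^2$, its gradient is nonzero, and its Hessian is negative definite on the orthogonal complement of the gradient. Then A7 fails. Indeed, fix $x$ in that set, and split $z$ into its component $z_1$ along the gradient and the rest $z_\perp$. By Taylor's formula, in a small ball about zero,
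$$\min\{D(x+z),D(x-z)\}\le D(x)-c(|z_1|+|z_\perp|^2).$$
The set that defines $V_\delta(x)$ is convex and contains zero, so for small $\delta$ it lies in $\{|z_1|+|z_\perp|^2\le\delta/c\}$. Hence $V_\delta(x)=O(\delta^{(d+1)/2})=O(\delta^2)$.

This covers the Mahalanobis depth at a normal distribution. There A1 and A4 are immediate. The bound \eqref{delta} with $h=0$ gives A2 and A3, because $1/(1+r^2)$ is a Lipschitz function of $1/(1+r)$. Since \eqref{clt} holds for this depth \cite{LS}, it fails for the hull version $\widetilde D$ of Section 3.2.
\end{exmp}

\begin{exmp}[Flat contours]\normalfont
Let $X$ have independent standard Cauchy coordinates. Then $u'X$ is Cauchy with scale $\|u\|_1$, so the Projection depth based on the median and the median absolute deviation is $D(x)=1/(1+\|x\|_\infty)$. A1 follows from $P(\|X\|_\infty\le r)=(2\pi^{-1}\arctan r)^d$. The region $K_{D(x)-\delta}$ contains the cube of half-side $\|x\|_\infty+\delta$. Therefore, for almost every $x$,
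$$V_\delta(x)\ge\prod_{i=1}^d2(\|x\|_\infty+\delta-|x_i|)\ge c(x)\,\delta$$
with $c(x)>0$. So A7 holds in every dimension.
\end{exmp}

\subsection{Some variants}

The maximum statistic of \cite{SZF} and the minimum statistic of \cite{CLS} are
\begin{align*}
M_{m,n}&=s_{mn}^{-2}\max\big\{(Q(F_m,G_n)-1/2)^2,\ (Q(G_n,F_m)-1/2)^2\big\},\\
M^*_{m,n}&=s_{mn}^{-1}\big[1/2-\min\{Q(F_m,G_n),Q(G_n,F_m)\}\big].
\end{align*}
At nominal level $0.05$, the tests reject when $M_{m,n}>1.96^2$ and $(M_{m,n}^*)^2>1.96^2$, respectively.

\begin{corollary}\label{cor2}
Let $m=n$ and let $F=G$ be normal. Suppose that $d\ge4$ and $\beta>0$, or that $d=3$ and $0<\beta<\sqrt6\,c_3$. There is a convex depth satisfying A1--A4 for which, with $Z\sim N(0,1)$,
$$s_{mn}^{-1}[Q(F_m,G_n)-1/2]\stackrel d\longrightarrow Z-\beta,\qquad M_{m,n}\stackrel d\longrightarrow(|Z|+\beta)^2,\qquad M^*_{m,n}\stackrel d\longrightarrow|Z|+\beta .$$
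In particular, for $d\ge4$ and $\beta=2$, both tests reject with probability tending to one.
\end{corollary}

\section{Construction of the depths}

\subsection{Ellipsoids with caps removed}

Fix $a>0$, let $m$ be large, and put $h=am^{-1/2}$, $q=h^{(d+1)/2}$ and $r_j=1+jh$. For $0\le j<\lfloor1/h\rfloor$ define the tent
$$\vartheta_j(s)=\tfrac12\big[\min(s-r_j,\ r_{j+1}-s)\big]_+ .$$
Let $\mathcal U$ be a maximal $2\sqrt h$-separated subset of $\{u\in S^{d-1}:u_1\ge1/2\}$. The set $\mathcal I$ of pairs $k=(j,u)$ with $u\in\mathcal U$ has cardinality of order $1/q$. For signs $\sigma\in\{-1,1\}^{\mathcal I}$ put
$$O_\sigma(z)=\max\Big\{|z|,\ \max_{k=(j,u)\in\mathcal I}\big[\sigma_ku'z+\vartheta_j(\sigma_ku'z)\big]\Big\},\qquad \phi_k(z)=\big[u'z+\vartheta_j(u'z)-|z|\big]_+ .$$
Each sublevel set of $O_\sigma$ is a ball with some caps removed. The sign $\sigma_k$ chooses between two antipodal caps.

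Let $\Phi=N(0,I_d)$, $\Lambda(t)=\Phi\{|z|\le t\}$ and $\Lambda_*(t)=\Phi\{O_\sigma\le t\}$. By Lemma \ref{caps}, $\Lambda_*$ does not depend on $\sigma$. With independent $Z_i\sim\Phi$, define
$$g_k(z)=\Lambda_*(|z|+\phi_k(z))-\Lambda_*(|z|),\quad w_k(z)=\frac{g_k(z)-g_k(-z)}2,\quad e_k=E\Big|\frac1m\sum_{i=1}^mw_k(Z_i)\Big|.$$
Fix a set $\mathcal J\subset\mathcal I$ for which $\sum_{k\in\mathcal J}e_k$ is closest to $|b_m|$.

Call $P$ \emph{generic} if it is uniform on $m$ distinct points with $m$ large, its covariance is nonsingular, the points have distinct Mahalanobis distances from the mean, and the $d$ most distant points $x_{(1)},\ldots,x_{(d)}$ are linearly independent after centering. By the QR factorization, there is then a unique affine map $T_P$ that gives $P$ mean zero and covariance $I_d$ and makes the matrix $(T_Px_{(1)},\ldots,T_Px_{(d)})$ upper triangular with positive diagonal. With the convention $\sgn0=1$, set
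$$\sigma_k=\sgn(b_m)\,\sgn\big(P(w_k\circ T_P)\big)\quad(k\in\mathcal J),\qquad\sigma_k=1\quad(k\notin\mathcal J),$$
and
\begin{equation}\label{defD}
D(x;P)=1/\big(1+O_\sigma(T_Px)\big).
\end{equation}
For any other $P$ with finite nonsingular covariance, let $D(x;P)=1/(1+|\Sigma_P^{-1/2}(x-\mu_P)|)$. For the remaining $P$, use the Halfspace depth. The three classes of measures are affine invariant, and $T_Px$ is unchanged when one invertible affine map is applied to both $P$ and $x$. Hence $D$ is affine invariant.

\subsection{The hull version of a depth}

Sample central regions are often drawn as convex hulls of the deepest observations \cite{LPS}. We use a truncated and smoothed form of this convention. Let $D$ be a convex depth, let $\delta=am^{-1/2}$, and let $0<\epsilon=\epsilon_m\le\delta/16$. If $P$ is uniform on $m$ distinct points $x_1,\ldots,x_m$, put
$$J_t=\conv\big(K_{t+\delta}(P)\cup\{x_i:x_i\in K_t(P)\}\big),\qquad \bar J_t=\frac1\epsilon\int_t^{t+\epsilon}J_r\,dr\qquad(t>0).$$
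The integral averages support functions, and $\bar J_t=\emptyset$ if $J_{t+\epsilon}=\emptyset$. Define $\widetilde D(x;P)=\sup\{t>0:x\in\bar J_t\}$, with $\sup\emptyset=0$. For every other $P$, let $\widetilde D(\cdot;P)=D(\cdot;P)$. This operation changes the depths of the sample points by at most $\epsilon$, but can lower the depth of a new point by about $\delta$.

\section{Conclusion and discussion}

For convex depths, and under the stated density conditions, A1--A4 control the remainder at the rate $m^{-\kappa_d}$, up to ties, and at no better rate. They never guarantee the target $m^{-1}$ of \cite{GCSY}. For $d\ge3$ they do not guarantee the normal limit either, and for bounded densities A7 is exactly the missing condition on the population depth. When A7 fails, some further information about the sample depth is needed, such as the leave-one-out bounds of \cite{GKN}.

Our counterexamples are constructed depths. They do not show that the usual sample versions of standard depths fail. We also leave open whether the restriction on the constant for $d=3$ in Theorem \ref{low} can be removed. It does not affect the order of the remainder.

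\section{Appendix}
\subsection{Main lemmas and their proofs}

\begin{lemma}\label{red}
Under A1 and A3, $\sup|\Pi_m-\Pi|\le2C\Delta_m$ and \eqref{key} holds.
\end{lemma}
\textbf{Proof.} The first claim follows from A1 and
\begin{equation}\label{sand}
\{D\ge D(x)+2\Delta_m\}\subset\{D_m\ge D_m(x)\}\subset\{D\ge D(x)-2\Delta_m\}.
\end{equation}
Let $\Psi_m(y)=F_m\{x:D_m(x)\le D_m(y)\}$. By the analogous inclusions and the Dvoretzky--Kiefer--Wolfowitz inequality for the $D(X_i)$, we have $\sup|\Psi_m-(1-\Pi)|=O_p(m^{-1/2})$. Now
$$Q(F_m,G_n)=G_n\Psi_m=F\Psi_m-(G_n-F)\Pi+(G_n-F)(\Psi_m-1+\Pi).$$
Given the $X_i$, the last term is centered with variance $O_p(1/(mn))$, so it is $O_p(m^{-1})$. By Fubini's theorem,
$$F\Psi_m=F_m\Pi_m=B_m+(F_m-F)\Pi+F\Pi_m,$$
and $F\Pi_m=(1+\tau_m)/2$ by symmetry. Comparison with \eqref{dec} gives \eqref{key}. \hfill$\square$

\medskip
For $L\ge C$ put $\eta=Lm^{-1/2}$ and $\mathcal E=\{2C\Delta_m\le\eta\}$. By A3, $\inf_mP(\mathcal E)\to1$ as $L\to\infty$. Let
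$$R_s=\{\Pi\le s\},\qquad W_s=R_{s+\eta}\setminus R_{s-\eta},\qquad\omega_m(W)=\sup_{K\text{ convex}}|(F_m-F)(K\cap W)|,$$
where $K$ ranges over Borel sets. Under A1, $F(W_s)\le2\eta$. If $F$ has a density, compact $K$ suffice in $\omega_m$. Indeed, $(F_m-F)(K\cap W)$ lies between its values for the interior and the closure of $K$, and both are increasing unions of compact convex sets.

\begin{lemma}\label{slice}
For a convex depth satisfying A1 and any Borel set $A$,
$$E\big[|B_m|I(\mathcal E)\big]\le2\eta F(A^c)+2\int_0^1E\,\omega_m(W_s\cap A)\,ds.$$
\end{lemma}
\textbf{Proof.} On $\mathcal E$ we have $|\Pi_m-\Pi|\le\eta$, so $A^c$ contributes at most $\eta(F_m+F)(A^c)$ to $|B_m|$. The sets $R_s$ and $R_{m,s}=\{\Pi_m\le s\}$ are convex, because $\Pi$ and $\Pi_m$ are nonincreasing functions of $D$ and $D_m$. On $\mathcal E$ both sets lie between $R_{s-\eta}$ and $R_{s+\eta}$. Therefore
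$$\Pi_m-\Pi=\int_0^1\big(I_{R_s\cap W_s}-I_{R_{m,s}\cap W_s}\big)\,ds.$$
Multiply by $I_A$, apply $F_m-F$, and take expectations. \hfill$\square$

\begin{lemma}\label{brack}
Let $F$ have a density $f$, and let $W$ be a Borel subset of a convex body $M$, with $f\le\Gamma$ on $W$. Put $\mu=\Gamma\vol M$. The sets $K\cap W$, with $K$ compact and convex, are covered by at most $N_d(\epsilon)$ brackets of $F$-measure at most $\epsilon\mu$. Here $N_d(\epsilon)<\infty$ depends only on $d$ and $\epsilon$, $N_d(\epsilon)=1$ for $\epsilon\ge1$, and $\log N_2(\epsilon)\le c\epsilon^{-1/2}$. Moreover,
$$E\,\omega_m(W)\le\mu\big[\epsilon+2N_d(\epsilon)(m\mu)^{-1/2}\big].$$
\end{lemma}
\textbf{Proof.} By John's theorem, $M$ lies in a parallelepiped whose volume is at most a constant, depending only on $d$, times $\vol M$. Map it affinely to the unit cube, apply Lemma \ref{vw}(i), and intersect the brackets with $W$. For a set in a bracket $[A,A']$, the absolute deviation of $F_m$ from $F$ is at most
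$$\epsilon\mu+|(F_m-F)(A)|+|(F_m-F)(A')|.$$
Each of the last two terms has mean at most $(\mu/m)^{1/2}$. Sum them over the brackets. \hfill$\square$

\medskip
For a compact convex set $K$ and $x\in K$, let
$$\Mb_K(x,\lambda)=x+\lambda\big[(K-x)\cap(x-K)\big],\qquad v_K(x)=\vol\Mb_K(x,1).$$
Thus $V_\delta(x)=v_{K_{D(x)-\delta}}(x)$ when $D(x)>\delta$. Part (i) of the next lemma is a form of the lemma of Ewald, Larman and Rogers \cite{ELR}.

\begin{lemma}\label{mac}
Let $K\subset K'$ be compact convex sets, let $0<\theta<1$, and put $K^\theta=(1-\theta)K+\theta K'$. We allow $K=K^\theta=\emptyset$.
\begin{itemize}
\item[(i)] If $\Mb_K(x,1/2)$ meets $\Mb_K(y,1/2)$, then $y\in\Mb_K(x,2)$.
\item[(ii)] $\vol(K^\theta\setminus K)\le d\theta\vol(K'\setminus K)$.
\item[(iii)] If $y\in K'\setminus K^\theta$ and $v_{K'}(y)<v$, then some closed halfspace $H$ contains $y$, misses $K$, and satisfies $\vol(H\cap K')\le(2/\theta)^dv$.
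\end{itemize}
\end{lemma}
\textbf{Proof.} (i) Write a common point as $x+\xi=y+\xi'$, with $x\pm2\xi\in K$ and $y\pm2\xi'\in K$. The midpoint of $x-2\xi$ and $y+2\xi'$ is $x-(y-x)/2$. This point and $x+(y-x)/2$ both lie in $K$, which is the claim.

(ii) If $K\ne\emptyset$, monotonicity of mixed volumes \cite[Chapter 5]{Schn} gives
$$\vol K^\theta\le(1-\theta)^d\vol K+[1-(1-\theta)^d]\vol K'.$$
Also $K\subset K^\theta$ and $1-(1-\theta)^d\le d\theta$.

(iii) The function $v_{K'}(z)=(I_{K'}*I_{K'})(2z)$ is continuous. Its $d$th root is concave on $K'$ by the Brunn--Minkowski inequality. So $N=\{z\in K':v_{K'}(z)\ge\theta^{-d}v\}$ is compact and convex, and $y$ is in neither $K$ nor $N$. Suppose that $y=(1-\lambda)x+\lambda z$ with $x\in K$, $z\in N$ and $0\le\lambda\le1$. If $\lambda\le\theta$, then $y\in K^\theta$. If $\lambda>\theta$, then $v_{K'}(y)\ge\lambda^dv_{K'}(z)\ge v$. Both are excluded, so $y\notin\conv(K\cup N)$.

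Choose a closed halfspace $H\ni y$ that misses this compact convex set, and put $A=H\cap K'$. Since $\int_Av_A(z)\,dz=2^{-d}(\vol A)^2$, some $z\in A$ has $v_{K'}(z)\ge v_A(z)\ge2^{-d}\vol A$. As $z\notin N$, the bound follows. \hfill$\square$

\begin{lemma}\label{caps}
In Section 3.1, the following hold for small $h$, with constants depending only on $d$.
\begin{itemize}
\item[(i)] The sets $\{z:\phi_k(\pm z)>0\}$, $k\in\mathcal I$, are disjoint subsets of $\{1<|z|<2\}$, and
$$O_\sigma(z)=|z|+\sum_k\phi_k(\sigma_kz)\le|z|+h/4.$$
The sublevel sets of $O_\sigma$ are compact and convex, and its level sets have volume zero.
\item[(ii)] $\Lambda_*$ does not depend on $\sigma$, equals $\Lambda$ outside $(1,2)$, and satisfies $|\Lambda_*-\Lambda|\le ch$. On $[1,2]$ its difference quotients lie between two positive constants.
\item[(iii)] $\max_ke_k\le chm^{-1/2}$ and $\sum_ke_k\ge ch(1+mq)^{-1/2}$.
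\end{itemize}
\end{lemma}
\textbf{Proof.} (i) If $\phi_k(z)>0$, then
$$r_j<u'z\le|z|<u'z+\vartheta_j(u'z)\le r_{j+1},\qquad|z|-u'z<h/4.$$
In particular, the direction of $z$ is within $\sqrt{h/2}$ of $u$. This gives disjointness and the formula for $O_\sigma$. The function $s+\vartheta_j(s)$ is continuous and strictly increasing. So a sublevel set is a ball intersected with halfspaces, and a level set lies in a sphere and finitely many hyperplanes.

(ii) We have
$$\Lambda(t)-\Lambda_*(t)=\sum_k\Phi\{|z|\le t<|z|+\phi_k(\sigma_kz)\},$$
and no term depends on $\sigma_k$, by symmetry. Also $\Lambda(t-h/4)\le\Lambda_*(t)\le\Lambda(t)$. On each ray $\{r\theta\}$, the map $r\mapsto O_\sigma(r\theta)$ is continuous and piecewise linear, with slopes in $[1/4,3/2]$, and is the identity outside $(1,2)$. If $\rho_\theta$ is its inverse, then $\Lambda_*(t)$ is the average of $\Lambda(\rho_\theta(t))$ over the sphere. The remaining claims follow.

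(iii) The set $\{\phi_k>0\}$ has volume at most $cq$, and $\phi_k\le h/4$. Conversely, $\phi_k\ge h/16$ if $u'z$ is in the middle half of $[r_j,r_{j+1}]$ and $|z-(u'z)u|^2\le h/8$. That set has volume at least $cq$. By (ii), $g_k\asymp\phi_k$. Hence the centered sum $S=\sum_iw_k(Z_i)$ satisfies
$$ES^2\asymp h^2mq,\qquad ES^4\le ch^4mq(1+mq).$$
The first relation bounds $e_k$ from above. H\"older's inequality gives $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}$, so $e_k\ge chq(1+mq)^{-1/2}$. Finally, $|\mathcal I|\ge c/q$. \hfill$\square$

\begin{lemma}\label{hull}
The hull version $\widetilde D$ is a convex depth. If $P$ is uniform on distinct points $x_1,\ldots,x_m$, then
$$D(\cdot;P)-2\delta\le\widetilde D(\cdot;P)\le D(\cdot;P),\qquad\widetilde D(x_i;P)\ge D(x_i;P)-\epsilon,$$
and $y\notin J_t$ implies $\widetilde D(y;P)\le t$. If $F$ has a density and $D$ satisfies A1--A3 with $\alpha=2$, then $\widetilde D$ satisfies A1--A4 with $\alpha=2$.
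\end{lemma}
\textbf{Proof.} The sets $J_t$ are compact, convex, affine equivariant and decreasing in $t$. They satisfy
$$K_{t+\delta}(P)\subset J_t\subset K_t(P),\qquad J_{t+\epsilon}\subset\bar J_t\subset J_t,$$
which gives the inequalities. The set of $t$ with $\bar J_t\ne\emptyset$ is an interval $(0,t^*]$, possibly empty, on which $\bar J_t$ is continuous in the Hausdorff metric. Hence $\{\widetilde D(\cdot;P)\ge t\}=\bar J_t$ for $t>0$, and $\widetilde D$ is a convex depth.

A1 is unchanged, and A2 and A3 follow from the inequalities. By continuity of volume, only the level sets of $\widetilde D(\cdot;F_m)$ at $0$ and $t^*$ can have positive $F$-measure. By A1, each has measure at most $2C(\Delta_m+2\delta)$. So the expected tie probability is $O(m^{-1})$. \hfill$\square$

\subsection{Proofs of the theorems}

\textbf{Proof of Theorem \ref{up}.} By \eqref{key}, it suffices to bound $B_m$. Part (iii) follows from $|B_m|\le4C\Delta_m$.

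For $d=1$, convex sets are intervals. Condition on the number of observations in $W$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality to them. Adding the fluctuation of that number gives $E\omega_m(W)\le c(F(W)/m)^{1/2}$. Lemma \ref{slice} with $A=R$ now gives $E[|B_m|I(\mathcal E)]=O(m^{-3/4})$ for every $L$. This proves (i).

Let $d=2$, and first take $A=\{|x|\le\Gamma,\ f(x)\le\Gamma\}$. By Lemma \ref{brack}, the class $\{K\cap W_s\cap A\}$ satisfies $\log N(\epsilon)\le c/\epsilon$ in Lemma \ref{vw}(ii), uniformly in $s$ and $m$. With $\sigma^2=3\eta$ we have $J\le c\eta^{1/4}$, and $\sigma^2\sqrt m$ is constant. Thus
\begin{equation}\label{plane}
\sup_sE\,\omega_m(W_s\cap A)=O(m^{-5/8}).
\end{equation}
Lemma \ref{slice} gives $\limsup\sqrt m\,E[|B_m|I(\mathcal E)]\le2LF(A^c)$. Letting $\Gamma\to\infty$ proves the first claim of (ii).

Under the decay condition, split the plane into the unit disc and the annuli $2^{i-1}<|x|\le2^i$. Lemma \ref{brack} applies to the $i$th piece with $\mu_i=c2^{-i\gamma}$. Use it with $\epsilon\mu_i^{-2/3}$ in place of $\epsilon$, so that all but finitely many pieces need only one bracket. Combining the pieces gives brackets of measure at most $\epsilon\sum_i\mu_i^{1/3}$, and the logarithm of their number is at most $c\epsilon^{-1/2}\sum_i\mu_i^{1/3}$. The series converges, so \eqref{plane} holds with $A=R^2$. Lemma \ref{slice} completes the proof. \hfill$\square$

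\medskip\noindent
\textbf{Proof of Theorem \ref{low}.} We use the depth of Section 3.1. It is a convex depth by Lemma \ref{caps}(i), and it satisfies (i) by definition. By affine invariance, take $F=\Phi$.

\emph{Step 1: the choice of $a$.} We have $mq=a^{(d+1)/2}m^{(3-d)/4}$. Thus $h(1+mq)^{-1/2}$ is asymptotic to $a^{(3-d)/4}m^{-\kappa_d}$ for $d\le2$, and to $am^{-1/2}$ for $d\ge4$. In these cases choose $a$ large. For $d=3$ take $a=1$, so that $h(1+mq)^{-1/2}=(2m)^{-1/2}$, and take $c_3$ small. In all cases Lemma \ref{caps}(iii) gives $\sum_{\mathcal I}e_k\ge|b_m|$ for large $m$, and $\max e_k=O(m^{-1})$. Adding indices one at a time, we see that
\begin{equation}\label{tune}
\sum_{k\in\mathcal J}e_k=|b_m|+O(m^{-1}).
\end{equation}

\emph{Step 2: the assumptions.} A1 holds because $1/(1+|X|)$ has a bounded density. For large $m$, $F_m$ is almost surely generic, since each excluded configuration satisfies a nontrivial polynomial equation. Lemma \ref{caps}(i) then gives $\tau_m=0$. Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, and let $z=\hat\Sigma^{-1/2}(x-\bar X)$. Then $|T_{F_m}x|=|z|$ and $\big||x|-|z|\big|\le|\bar X|+\|\hat\Sigma-I_d\|\,|z|$. Therefore
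\begin{equation}\label{delta}
\Delta_m\le h/4+|\bar X|+\|\hat\Sigma-I_d\|,
\end{equation}
which gives A2, and A3 for every $\alpha$.

\emph{Step 3: the ranks.} Let $\mathcal T$ be the set of maps $Tx=Ax+\xi$ with $\|A'A-I_d\|+|\xi|\le Lm^{-1/2}$. For large $L$, the event $T_{F_m}\in\mathcal T$ has limiting probability as close to one as we wish. We work on this event, and the $O(\cdot)$ terms below are uniform over $T\in\mathcal T$. The law $\Phi_T$ of $TX$ has a density within $O(m^{-1/2})$ of that of $\Phi$, both uniformly and in $L_1$. Put
$$\pi_T(x)=\Phi\{y:|Ty|\le|Tx|\}.$$
The functions $1/(1+|Tx|)$ and $1/(1+|x|)$ differ by $O(m^{-1/2})$ uniformly in $x$. The argument of \eqref{sand} therefore gives $\sup|\pi_T-\Pi|=O(m^{-1/2})$.

Let $T=T_{F_m}$ and $z=Tx$, so that $\Pi_m(x)=\Phi_T\{O_\sigma\le O_\sigma(z)\}$. The set $\{O_\sigma\le O_\sigma(z)\}$ coincides with the ball of radius $|z|$ unless $1<|z|<2$. In that case the two differ by a set of volume $O(h)$. So $\Phi_T-\Phi$ takes the same value on both, up to $O(m^{-1})$, and
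$$\Pi_m(x)=\Lambda_*(O_\sigma(z))+\pi_T(x)-\Lambda(|z|)+O(m^{-1}).$$
By disjointness of the supports,
$$\Lambda_*(O_\sigma(z))=\Lambda_*(|z|)+\sum_{k\in\mathcal I}g_k(\sigma_kz)=\Lambda(|z|)+\psi(z)+\sum_{k\in\mathcal J}\sigma_kw_k(z),$$
where
$$\psi(z)=\Lambda_*(|z|)-\Lambda(|z|)+\sum_{k\notin\mathcal J}g_k(z)+\frac12\sum_{k\in\mathcal J}\big[g_k(z)+g_k(-z)\big]$$
is nonrandom. Both $\psi$ and $\sum_k|w_k|$ are $O(h)$ and vanish for $|z|\ge2$. The $w_k$ are odd, so
$$\Phi_T\Big(\sum_{\mathcal J}\sigma_kw_k\Big)=(\Phi_T-\Phi)\Big(\sum_{\mathcal J}\sigma_kw_k\Big)=O(m^{-1}).$$
The choice of signs now gives $B_m=\Xi(T_{F_m})+O(m^{-1})$, where
$$\Xi(T)=(F_m-F)(\pi_T-\Pi+\psi\circ T)+\sgn(b_m)\sum_{k\in\mathcal J}|F_m(w_k\circ T)|.$$

\emph{Step 4: concentration.} Fix a nonrandom $T\in\mathcal T$. The first term of $\Xi(T)$ is centered. Changing one observation changes each of the two terms by $O(h/m)=O(m^{-3/2})$. Couple each $TX_i$ with some $Z_i\sim\Phi$, independently over $i$, so that they differ with probability $O(m^{-1/2})$. The expected number of differences is $O(m^{1/2})$, so \eqref{tune} gives
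$$E\,\Xi(T)=b_m+O(m^{-1}).$$
By the bounded differences inequality \cite[Theorem 6.2]{BLM},
$$P\big(|\Xi(T)-E\,\Xi(T)|>t\big)\le2\exp(-cm^2t^2).$$

It remains to make this uniform in $T$. The functions $\psi$ and $w_k$ have bounded support, and both their number and their Lipschitz constants are bounded by a power of $m$. The variables $1/(1+|TX|)$, $T\in\mathcal T$, have uniformly bounded densities. Hence the argument of \eqref{sand} gives $\sup|\pi_T-\pi_{T'}|\le c\|T-T'\|$, in the Euclidean norm of the coefficients. So $\Xi$ is Lipschitz on $\mathcal T$, with a nonrandom constant bounded by a power of $m$. The set $\mathcal T$ is bounded in $R^{d^2+d}$. A union bound over a net of polynomial size yields
$$\sup_{T\in\mathcal T}|\Xi(T)-b_m|=O_p(m^{-1}\sqrt{\log m}).$$
With Step 3 and \eqref{key}, this proves (iii). \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{iff}(i).} Let $f$ be the density and put $\delta=m^{-1/2}$. Fix $\Gamma,\Theta,\ell>0$, take $m$ so large that $\delta\le\ell$, and let
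$$A=\{x:\ f(x)\le\Gamma,\ D(x)\ge2\ell,\ V_\delta(x)\ge\Theta/m\}.$$
Fix $s$ with $W_s\cap A\ne\emptyset$, and let $K=\overline{R_{s+2\eta}}\cap K_\ell$. If $x\in W_s\cap A$, then $K_{D(x)-\delta}\subset K$, by A1 and $C\delta\le\eta$. Hence $v_K(x)\ge\Theta/m$.

Choose a maximal family of points $x_i\in W_s\cap A$ for which the sets $\Mb_K(x_i,1/2)$ are disjoint. It is finite, because these sets lie in $K$ and their volumes are bounded below. By Lemma \ref{mac}(i), the bodies $M_i=\Mb_K(x_i,2)$ cover $W_s\cap A$. The convex set $R_{s-\eta}$ does not contain $x_i$, so it cannot contain both $x_i+z$ and $x_i-z$. Thus at least half of the volume of $\Mb_K(x_i,1/2)$ lies outside $R_{s-\eta}$, and
$$\sum_i\vol M_i\le2\cdot4^d\vol\big(K_\ell\cap R_{s+2\eta}\setminus R_{s-\eta}\big).$$
The integral of the last volume over $s$ is at most $3\eta\vol K_\ell$.

Partition $W_s\cap A$ into Borel pieces contained in the $M_i$. Apply Lemma \ref{brack} to each piece, with $\mu_i=\Gamma\vol M_i\ge\Gamma\Theta/m$. This gives
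$$\int_0^1E\,\omega_m(W_s\cap A)\,ds\le6\cdot4^d\,\Gamma\eta\vol(K_\ell)\big[\epsilon+2N_d(\epsilon)(\Gamma\Theta)^{-1/2}\big].$$
By A7, $\limsup_mF(A^c)\le F\{f>\Gamma\}+2C\ell$ for every $\Theta$. Insert both bounds in Lemma \ref{slice}, multiply by $\sqrt m$, and let $m\to\infty$. Then let $\Theta\to\infty$, next $\epsilon\to0$, and finally $\Gamma\to\infty$ and $\ell\to0$. We obtain $\sqrt m\,E[|B_m|I(\mathcal E)]\to0$ for every $L$. Hence $B_m=o_p(m^{-1/2})$, and \eqref{key} and A4 finish the proof. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{iff}(ii).} Let $f\le\Gamma$. Choose $a$ so large that, with $\delta=am^{-1/2}$, the event $\mathcal G=\{\Delta_m\le\delta/16\}$ has probability at least $1/2$ for all $m$. Choose $\epsilon=\epsilon_m\le\delta/16$ so small that
$$P\big(0<D_m(X_1)-D_m(Y_1)\le\epsilon\big)\le1/m.$$
Let $\widetilde D$ be the hull version with these parameters. By Lemma \ref{hull}, it is a convex depth that agrees with $D$ at $F$ and satisfies A1--A4. Write $\widetilde D_m=\widetilde D(\cdot;F_m)$, and let $Q$ and $\widetilde Q$ be the two statistics. Suppose that both satisfy \eqref{clt}.

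\emph{Step 1: comparison of the statistics.} Let $U$ be the fraction of pairs $(i,j)$ with
$$\widetilde D_m(Y_j)+\epsilon<D_m(X_i)\le D_m(Y_j),$$
and let $U'$ be the fraction with $0<D_m(X_i)-D_m(Y_j)\le\epsilon$. Lemma \ref{hull} gives $Q-(\widetilde Q-U')\ge U\ge0$, and $EU'\le1/m$. So the normalized versions of $Q$ and $\widetilde Q-U'$ are ordered and have the same limit law. The difference of their arctangents is nonnegative and has mean tending to zero. By tightness, their own difference tends to zero in probability. Hence
\begin{equation}\label{small}
U=o_p(m^{-1/2}).
\end{equation}
We shall contradict this.

Since A7 fails, there are $\Theta,p>0$ and $\delta_k\downarrow0$ with $F\{V_{\delta_k}\le\Theta\delta_k^2\}\ge p$. From now on let $m$ run through the values $\lceil a^2/\delta_k^2\rceil$. As $V_\delta$ is nondecreasing in $\delta$, for large $m$ we have
\begin{equation}\label{bad}
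F\{V_\delta<2\Theta\delta^2\}\ge p.
\end{equation}
Fix $\ell>0$ with $F\{D<2\ell\}\le p/4$. Call a point $y$ \emph{exposed} if $D(y)\ge2\ell$ and
$$y\notin\conv\big(K_{D(y)+\delta/4}\cup\{X_i:X_i\in K_{D(y)-\delta}\}\big).$$
Let $Z_m$ be the $F$-measure of the set of exposed points.

\emph{Step 2: the mean of $Z_m$.} For $y$ with $D(y)\ge2\ell$, put $K=K_{D(y)+\delta/4}$ and $K'=K_{D(y)-\delta}$. We first show that $y\notin K^\theta$ for most $y$. Let $t_j=j\delta/4$, and suppose that $t_j\le D(y)<t_{j+1}$. If $y\in K^\theta$, then
$$y\in\big[(1-\theta)K_{t_{j+1}}+\theta K_{t_{j-4}}\big]\setminus K_{t_{j+1}}.$$
For small $\delta$ we have $t_{j-4}\ge\ell$. By Lemma \ref{mac}(ii) and telescoping over $j$, all such $y$ lie in a set of $F$-measure at most $5d\theta\Gamma\vol K_\ell$. Fix $\theta$ so that this is at most $p/4$.

By \eqref{bad}, there remains a set of measure at least $p/2$ on which Lemma \ref{mac}(iii) applies with $v=2\Theta\delta^2$. For each of its points $y$, there is a halfspace $H\ni y$ that misses $K$ and satisfies
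$$F(H\cap K')\le c_1/m,\qquad c_1=2\Gamma\Theta a^2(2/\theta)^d.$$
If no $X_i$ falls in $H\cap K'$, then $y$ is exposed. Therefore $\liminf EZ_m\ge p_0:=pe^{-c_1}/2$.

\emph{Step 3: the variance of $Z_m$.} Let $Z_m^{(i)}$ be computed without $X_i$, keeping $\delta$ fixed. Deleting $X_i$ can expose a new point $y$ only if $D(y)-\delta\le D(X_i)<D(y)+\delta/4$. So $0\le Z_m^{(i)}-Z_m\le2C\delta$. By Carath\'eodory's theorem, an unexposed point can be exposed by the deletion of $X_i$ for at most $d+1$ indices $i$. So $\sum_i(Z_m^{(i)}-Z_m)\le d+1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
$$\operatorname{Var}Z_m\le E\sum_i(Z_m^{(i)}-Z_m)^2\le2(d+1)C\delta\to0.$$
The $Y_j$ are independent of the $X_i$. Hence, with probability tending to one, at least a fraction $p_0/2$ of the $Y_j$ are exposed.

\emph{Step 4: exposed points lose rank.} On $\mathcal G$, the set $J_{D(y)-\delta/2}$ lies in the convex hull that defines exposure. By Lemma \ref{hull}, an exposed $y$ then has $\widetilde D_m(y)\le D(y)-\delta/2$. If also $D(y)-\delta/4\le D(X_i)\le D(y)-\delta/8$, then
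$$\widetilde D_m(y)+\epsilon\le D(y)-\tfrac7{16}\delta<D_m(X_i)\le D(y)-\tfrac1{16}\delta\le D_m(y).$$
Consequently, on $\mathcal G$,
$$U\ge\frac1n\sum_{j=1}^nI(Y_j\text{ exposed})\,\zeta_m(Y_j),\qquad\zeta_m(y)=F_m\big\{D(y)-\delta/4\le D\le D(y)-\delta/8\big\}.$$

Let $g$ be the density of $D(X)$, which exists by A1. By Lebesgue's differentiation theorem, the conditional mean of $\zeta_m(Y_1)/\delta$ given $Y_1$ tends almost surely to $g(D(Y_1))/8$, which is almost surely positive. Its conditional variance is at most $C/(m\delta)\to0$. So there is $c_0>0$ with $P(\zeta_m(Y_1)<c_0\delta)\le p_0/100$ for large $m$. By Markov's inequality, the fraction of $j$ with $\zeta_m(Y_j)<c_0\delta$ exceeds $p_0/4$ with probability at most $0.04$. Together with Step 3, this gives
$$\liminf P\big(U\ge c_0p_0\delta/4\big)\ge1/2-0.04>0$$
along our subsequence, contradicting \eqref{small}. \hfill$\square$

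\medskip\noindent
\textbf{Proof of Corollaries \ref{cor1} and \ref{cor2}.} The positive part of Corollary \ref{cor1} follows from \eqref{dec}, Theorem \ref{up} and A4. For the rest, apply Theorem \ref{low} with $m=n$ and $b_m=-\beta(6m)^{-1/2}=-\beta s_{mn}$. The linear term in \eqref{dec} changes sign when the samples are exchanged. Hence
$$s_{mn}^{-1}\big(Q(F_m,G_n)-1/2,\ Q(G_n,F_m)-1/2\big)\stackrel d\longrightarrow(Z-\beta,\ -Z-\beta),$$
and the continuous mapping theorem gives the claims. \hfill$\square$

\end{document}
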